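# STATIONARY POLICIES IN GENERAL STATE DYNAMIC PROGRAMMING: AN ALMOST EVERYWHERE OPTIMALITY PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We deal with a Markov decision model $M=(X,A(\cdot),p,r,b)$ made of the following objects: (i) a state space $X$ and an action space $A$, both arbitrary measurable spaces, and sets $A(x)\subseteq A$ of allowed actions; (ii) a transition probability $p(\cdot|x,a)$ from $X\times A$ to $X$; (iii) a measurable one-step reward $r:X\times A\to[-\infty,\infty)$; (iv) a measurable function $b:(X\times A)^\infty\to[-\infty,\infty)$ which is *invariant*, i.e. does not change when the first pair of the trajectory $x_0a_0x_1a_1\ldots$ is deleted. The model is called *Borel* if $X$ and $A$ are standard Borel spaces and the graph of $A(\cdot)$ is a Borel set.

A stationary policy is a measurable map $\phi:X\to A$ with $\phi(x)\in A(x)$. The set $S$ of these maps is supposed to be nonempty. A policy $\phi$ and an initial state $x$ determine a measure $\mathsf P^\phi_x$ on trajectories, with expectation $\mathsf E^\phi_x$. The criterion is

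$$w^\phi(x)=\mathsf E^\phi_x\Big[\sum_{t=0}^\infty r_t+b\Big],\qquad r_t=r(x_t,a_t).$$

Put $f^+=\max(f,0)$. Whenever $f^+$ is integrable, let

$$P^af(x)=\int f(y)\,p(dy|x,a),\quad T^af(x)=r(x,a)+P^af(x),\quad Tf(x)=\sup_{a\in A(x)}T^af(x).$$

We write $P^\phi$, $T^\phi$ when $a=\phi(x)$. A universally measurable function $f\ge0$ is *excessive* if $P^af(x)\le f(x)$ for all $x$ and $a\in A(x)$.

**CONDITION 1.1.** There is a universally measurable $u:X\to[0,\infty)$ such that, for all $x\in X$, $a\in A(x)$ and $\phi\in S$,

$$r^+(x,a)+P^au(x)\le u(x),\qquad \mathsf E^\phi_xb^+\le u(x).$$

This condition is in force throughout. It implies that $w^\phi$ is well defined and $w^\phi=T^\phi w^\phi\le2u$. For a countable or Borel model with $b=0$ it amounts to the general convergence condition [7, 9]: one takes for $u$ the value of the model with rewards $r^+$. It also holds if $r=0$ and $b$ is bounded from above. This case includes the expected pathwise average cost with unbounded nonnegative costs, the Dubins–Savage criterion [4] with a bounded utility, and the probability of any invariant event.

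Let $s(x)=\sup_{\phi\in S}w^\phi(x)$, and let $v(x)$ be the corresponding supremum over all randomized history dependent policies. For a probability measure $\mu$ on $X$ let

$$s_\mu=\mu\text{-}\operatorname*{ess\,sup}_{\phi\in S}w^\phi .$$

Recall that an essential supremum is the supremum of a suitable countable subfamily, and that $s_\mu=s_\lambda$ $\mu$-a.e. when $\mu\ll\lambda$. Finally, let $L$ be the set of finite excessive functions $\ell$ such that

$$\ell>0,\qquad \ell\ge s,\qquad\text{and}\quad \inf\ell>0\ \text{ unless }\ b\ge0 .$$

Thus $2u+1\in L$. If $s$ is bounded from above, $L$ contains all large constants.

Our starting point is the following result, which extends theorems of Ornstein [13] and van der Wal [17]. It holds even when $s\ne v$.

**Theorem FS** (Fainberg and Sonin [7]). If $X$ is countable and $b=0$, then $s=Ts$, and for each $\varepsilon>0$ and $\ell\in L$ some $\phi\in S$ satisfies $w^\phi\ge s-\varepsilon\ell$.

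For invariant criteria a conditional statement is known.

**Theorem K** (Kiefer, Mayr, Shirmohammadi and Totzke [11, th. 7]). Let the model be countable, $r=0$, and let $b$ be an indicator. If $s=v$, then for each $\varepsilon>0$ some $\phi\in S$ satisfies $w^\phi\ge v-\varepsilon$.

For uncountable $X$, good stationary policies were constructed by Sudderth [16], Frid [10], Dubins and Sudderth [6], and Schäl and Sudderth [15], either almost everywhere or under absolute continuity of the transitions. These results concern leavable, positive, or compact and continuous models, in which stationary policies approach $v$. Feinberg [8] showed that randomization does not increase the stationary value in Borel total reward models. Blackwell and Ramakrishnan [3] gave a Borel gambling problem in which no stationary policy is nearly optimal at all states.

The proof of theorem FS enumerates the states. It also uses the equality $s=v$ for finite action sets, which fails for the average reward (cp. [14]). We show that neither ingredient is needed. With $s_\mu$ in place of $s$, both assertions hold almost everywhere in every model satisfying condition 1.1. We also show that in general they fail for $s$ itself.

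**2. Results.** The two main theorems need no assumptions of topology, recurrence or sufficiency of stationary policies.

**THEOREM 2.1.** For every probability measure $\mu$ on $X$, every $\varepsilon>0$ and every $\ell\in L$ there is $\phi\in S$ such that

$$w^\phi\ge s_\mu-\varepsilon\ell\qquad\mu\text{-a.e.}$$

In other words, a single $\phi$ satisfies $w^\phi\ge w^\psi-\varepsilon\ell$ $\mu$-a.e. for each $\psi\in S$.

**THEOREM 2.2.** For every probability measure $\mu$ on $X$,

$$s_\mu=\mu\text{-}\operatorname*{ess\,sup}_{\psi\in S}\ T^\psi s_{\mu P^\psi}.$$

The proof has three steps. First we treat the probability of an invariant event, and merge countably many stationary policies into one (lemmas 3.1 and 3.2). Next Ornstein's method of freezing actions turns optimality in the mean into optimality almost everywhere (lemmas 3.3 and 3.4). Finally the general criterion is reduced to the probability of one particular event (section 4).

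**COROLLARY 2.3.** (i) If $X$ is countable and discrete, both assertions of theorem FS hold for arbitrary $b$.

(ii) Let the model be Borel, and let $p(\cdot|x,a)\ll\nu$ for one probability measure $\nu$ and all $x$, $a\in A(x)$. Then $s$ is universally measurable and $s=Ts$. For each $\varepsilon>0$ and $\ell\in L$ there is a universally measurable stationary policy $\phi$ with $w^\phi\ge s-\varepsilon\ell$ at every state.

**PROOF.** For (i) take a measure $\mu$ charging every point.

For (ii) let $\bar s$ be a Borel version of $s_\nu$. Since $w^\phi=T^\phi w^\phi\le T\bar s$, we have $s\le T\bar s$. Theorem 2.2 with $\mu=\delta_x$ gives the opposite inequality. By [1, prop. 7.47, 7.50], $s=T\bar s$ is universally measurable, and the supremum is attained within any positive constant by a universally measurable selector. Combining countably many selectors, we get $\psi$ with $T^\psi\bar s\ge s-\varepsilon\ell$.

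This $\psi$ agrees $\nu$-a.e. with an element of $S$, so $T^\psi\bar s\le\bar s$ $\nu$-a.e. by theorem 2.2. As $\varepsilon$ is arbitrary, $s=\bar s$ $\nu$-a.e., and hence $Ts=T\bar s=s$.

Now take $\phi$ from theorem 2.1 for $\nu$, and a Borel $\nu$-null set $N$ outside which $w^\phi\ge s-\varepsilon\ell$. Replace $\phi$ by $\psi$ on $N$. Almost surely $N$ is not visited after time 0. So the reward is unchanged outside $N$, and on $N$ it equals $T^\psi w^\phi\ge s-2\varepsilon\ell$. □

The equation $s=Ts$ can be used to prove that stationary policies suffice. The next statement is an analogue of the closure under unions which Kopczyński [12] conjectured for games.

**COROLLARY 2.4.** In either case of corollary 2.3, let $r=0$ and $b=\sup_kb_k$, where $b,b_1,b_2,\ldots$ are bounded, measurable and invariant. If $s=v$ for each criterion $b_k$, then $s=v$ for $b$.

**PROOF.** Under any policy $\pi$ the sequence $s(x_n)$ is a bounded supermartingale. By assumption $s$ dominates the value function of $b_k$. Therefore $s(x_n)\ge\mathsf E^\pi_x[b_k|x_0a_0\ldots x_n]\to b_k$ a.s. Thus $\lim s(x_n)\ge b$ and $s(x)\ge w^\pi(x)$. □

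The method also reaches the classical average reward, which is not the expectation of a function of the trajectory. For a bounded measurable $\rho$ on $X\times A$ put

$$g_N^\phi(x)=\frac1N\,\mathsf E^\phi_x\sum_{t<N}\rho(x_t,a_t).$$

Let $S_0$ consist of those $\psi\in S$ for which $g^\psi=\lim_Ng_N^\psi$ exists at all states.

**THEOREM 2.5.** For every probability measure $\mu$ and every $\varepsilon>0$ there is $\phi\in S$ such that $\liminf_Ng_N^\phi\ge g^\psi-\varepsilon$ $\mu$-a.e. for each $\psi\in S_0$.

Neither the essential supremum nor the exceptional set can be removed from the main theorems.

**THEOREM 2.6.** (i) There is a Borel model with $r\le0$ and $b=0$ in which $s\ne Ts$ and, for some $\mu$, $s=0$ and $s_\mu=-\infty$ $\mu$-a.e.

(ii) There is a Borel model with two actions, in which the criterion is the probability of reaching a goal, with two policies $\phi_0,\phi_1\in S$ such that

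$$\sup_x\big[\max(w^{\phi_0}(x),w^{\phi_1}(x))-w^\phi(x)\big]=1$$

for every stationary policy $\phi$, measurable or not.

Part (i) is elementary and may well be known. Part (ii) sharpens [3]: even two given stationary policies cannot be nearly matched at all states.

Our last result concerns error functions $\ell$ much smaller than $s$, which are not always attainable [2]. Following the idea of [5], call a policy $\pi$ *persistently $\ell$-optimal at $x$* if, for all $n$,

$$\mathsf E^\pi_x\Big[\sum_{t\ge n}r_t\,\Big|\,x_0a_0\ldots x_n\Big]\ge v(x_n)-\ell(x_n)\quad\text{a.s.}$$

For $b=0$, a stationary policy with $w^\phi\ge v-\ell$ has this property at every $x$. In positive models with finitely many actions, this necessary condition is sufficient up to a logarithmic factor.

**THEOREM 2.7.** Let $r\ge0$ and $b=0$. Let $A$ be finite and discrete, and let the sets $\{x:a\in A(x)\}$ be measurable. Let $\ell$ be finite, positive, measurable and excessive, and suppose that at each state some policy is persistently $\ell$-optimal. Then for every $\gamma>2$, every $\varepsilon>0$ and every probability measure $\mu$ there is $\phi\in S$ with

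$$w^\phi\ge v-\varepsilon\,\ell\,\log^\gamma(2+v/\ell)\qquad\mu\text{-a.e.}$$

There is a countable model satisfying these assumptions in which the conclusion fails for all $\gamma<1$ and all $\varepsilon>0$.

For constant $\ell$ the theorem replaces the error $\varepsilon v$ of Ornstein and Frid by a power of $\log v$. The exponents $1\le\gamma\le2$ are not settled here.

**REMARK 2.8.** Suppose that from the state $n=1,2,\ldots$ one may move to $n+1$ or stop in an absorbing state $z_n$, and put $\ell(n)=\ell(z_n)=2^{-n}$. Let stopping at $n$ cost $1/n$, and let $b=-1$ if one never stops and $b=0$ otherwise. Then $s=0$, but no stationary policy has an error $O(\ell)$. So the last requirement in the definition of $L$ cannot be omitted.

If instead $b=0$ and stopping at $n$ pays $1-1/n$, the error again cannot be $O(\ell)$. Hence not every positive excessive function is an admissible error function in a deterministic model, contrary to the statement in [7, sect. 5].

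**3. Preliminary results.** In this section $Y$ is a measurable space, $Q_1,Q_2,\ldots$ are substochastic kernels on $Y$, and $W\subseteq(Y\times\mathbb N)^\infty$ is a measurable invariant set. At a point $y$ the index is taken from a nonempty set $I(y)\subseteq\mathbb N$, and the sets $\{y:i\in I(y)\}$ are measurable.

A *selector* is a measurable map $\iota$ with $\iota(y)\in I(y)$. It defines a chain $y_0,y_1,\ldots$ with kernel $Q_\iota(y,\cdot)=Q_{\iota(y)}(y,\cdot)$, which dies with the missing probability. Functions are set equal to zero after death. We also write $W$ for the event that the chain never dies and $(y_t,\iota(y_t))_{t\ge0}\in W$. Put $q^\iota(y)=\mathsf P^\iota_y(W)$.

Two facts will be used repeatedly. First, $q^\iota=Q_\iota q^\iota$, and $q^\iota(y_n)\to1_W$ a.s. by Lévy's zero-one law. Second, if two selectors agree on a set, their chains have the same law up to the first visit to its complement.

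Let $Ug(y)=\sup_{i\in I(y)}Q_ig(y)$. In this section a measurable $g\ge0$ is called excessive if $Ug\le g$. For a nonempty countable set $\Delta$ of selectors, let $v_\Delta$ be the least excessive majorant of $\sup_{\iota\in\Delta}q^\iota$. It is obtained by iterating the map $g\mapsto\max(g,Ug)$, and $v_\Delta\le1$. We write $v_\iota$ if $\Delta=\{\iota\}$.

**LEMMA 3.1.** For any selector $\iota$ there are selectors $\kappa_1,\kappa_2,\ldots$ such that $\liminf_kq^{\kappa_k}\ge v_\iota$ everywhere.

**PROOF.** Write $q=q^\iota$ and fix $\eta>0$. We charge $2\eta$ for each deviation from $\iota$. Namely, put

$$g_0=q,\qquad g_{n+1}=\max(Q_\iota g_n,\ Ug_n-2\eta).$$

These functions increase to a limit $g\le1$ with $g=\max(Q_\iota g,Ug-2\eta)$. Let $D=\{Ug>g+\eta\}$. Outside $D$ we have

$$Ug-2\eta\le g-\eta,\qquad g=Q_\iota g. \tag{3.1}$$

Let $\kappa=\iota$ outside $D$. On $D$ let $\kappa(y)$ be the least $i\in I(y)$ with $Q_ig(y)>g(y)+\eta$. Then $Q_\kappa g\ge g+\eta1_D$. So under $\kappa$ the expected number of visits to $D$ is at most $1/\eta$.

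Let $\zeta(y)$ be the probability of visiting $D$ at some time $t\ge0$. It is the same for $\iota$ and $\kappa$. We claim that $g\le q+\zeta$. Put $m=\sup(g-q-\zeta)^+$. By induction,

$$g_n\le q+\zeta+(m-\eta)^+ .$$

Indeed, $\zeta=1$ on $D$. Outside $D$, the term $Q_\iota g_n$ obeys this bound because $Q_\iota(q+\zeta)=q+\zeta$, and the term $Ug_n-2\eta$ obeys it by (3.1). Letting $n\to\infty$ gives $m\le(m-\eta)^+$, so $m=0$.

Since $q\le q^\kappa+\zeta$, it follows that

$$g\le Q_\kappa^ng\le q^\kappa+2Q_\kappa^n\zeta .$$

Here $Q^n_\kappa\zeta$ is the probability of a visit to $D$ at a time $t\ge n$, which tends to zero. Thus $q^\kappa\ge g$.

Finally let $\eta=1/k$ and $k\to\infty$. The corresponding functions $g$ increase, and their limit is an excessive majorant of $q$. □

**LEMMA 3.2.** For any countable set $\Delta=\{\iota_1,\iota_2,\ldots\}$ of selectors and any $\alpha\in(0,1)$ there is a selector $\iota$ with $v_\iota\ge\alpha v_\Delta$.

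**PROOF.** Choose $1=\alpha_1>\alpha_2>\ldots>\alpha$ and put

$$G_k=\{q^{\iota_k}>\alpha_{k+1}/\alpha_k\},\qquad F_k=\bigcup_{j<k}G_j .$$

Let $\iota=\iota_k$ on $G_k\setminus F_k$, and $\iota=\iota_1$ outside all the $G_k$. As $v_\iota$ is excessive, it suffices to prove that $v_\iota\ge\alpha_kq^{\iota_k}$ for all $k$. Suppose this is known for the indices less than $k$. Then $v_\iota\ge\alpha_k$ on $F_k$.

Run the chain under $\iota_k$. The bounded supermartingale $v_\iota(y_n)$ has a limit $\xi$, and we need only show that $\xi\ge\alpha_k$ a.s. on $W$. This is clear if $F_k$ is visited infinitely often. On $W$ we have $q^{\iota_k}(y_n)\to1$, so eventually $y_n\in G_k$. It remains, therefore, to consider the events

$$W_m=W\cap\{y_t\in G_k\setminus F_k\text{ for all }t\ge m\}.$$

The selectors $\iota$ and $\iota_k$ agree on $G_k\setminus F_k$. Hence, for $n\ge m$,

$$v_\iota(y_n)\ge q^\iota(y_n)\ge\mathsf P^{\iota_k}_y(W_m|y_0,\ldots,y_n).$$

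The right side tends to 1 a.s. on $W_m$. □

Lemmas 3.1 and 3.2 and Fatou's lemma show that, for any probability measure $\mu$ and any countable $\Delta$,

$$\sup_\kappa\int q^\kappa d\mu\ge\int v_\Delta\,d\mu. \tag{3.2}$$

The next two lemmas adapt the construction of Ornstein [13] (cp. [7, lemma 4.2] and [11]).

**LEMMA 3.3.** Let $\kappa\in\Delta$, $\varepsilon>0$ and $G=\{q^\kappa\ge v_\Delta-\varepsilon\}$. For $y\in G$ replace $I(y)$ by $\{\kappa(y)\}$. Replace each $\iota\in\Delta$ by the selector $\iota'$ equal to $\kappa$ on $G$ and to $\iota$ elsewhere. Let $v'$ be the function $v_\Delta$ for these new data. Then $v'\ge v_\Delta-\varepsilon$.

**PROOF.** Since $\kappa'=\kappa$, the inequality holds on $G$. So $f=\min(v_\Delta,v'+\varepsilon)$ equals $v_\Delta$ on $G$. The function $f$ is excessive for the original sets $I(\cdot)$: on $G$ we have $Uf\le Uv_\Delta\le f$, and outside $G$ both functions under the minimum satisfy the required inequality.

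It remains to show that $v'+\varepsilon\ge q^\iota$ for $\iota\in\Delta$. Let $\tau$ be the hitting time of $G$. Under $\iota'$ the sequence $v'(y_{n\wedge\tau})$ is a bounded supermartingale, and $v'(y_n)\ge q^{\iota'}(y_n)\to1_W$. Since $\iota'=\iota$ before $\tau$,

$$v'(y)\ge\mathsf P^\iota_y(W,\tau=\infty)+\mathsf E^\iota_y[v'(y_\tau);\tau<\infty].$$

On $G$ we have $v'\ge q^\iota-\varepsilon$, so the right side is at least $q^\iota(y)-\varepsilon$. □

**LEMMA 3.4.** For any countable $\Delta$, any probability measure $\mu$ and any $\varepsilon>0$ there is a selector $\kappa$ with $q^\kappa\ge v_\Delta-\varepsilon$ $\mu$-a.e.

**PROOF.** Put $\varepsilon_k=2^{-k}\varepsilon$. Before step $k$ we have reduced index sets and a countable family of selectors for them. The function $v_k$ of this family satisfies

$$v_k\ge v_\Delta-\sum_{j<k}\varepsilon_j .$$

For $k=1$ these are the original data.

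Enlarge the family so that $\int v_k\,d\mu$ is maximal among all countable families for the current index sets. The maximum is attained by the union of a maximizing sequence. By (3.2) there is a selector $\kappa_k$ with $\int(v_k-q^{\kappa_k})\,d\mu\le\varepsilon_k^2$. Add it to the family. By maximality this does not change the integral, and now $v_k\ge q^{\kappa_k}$ everywhere.

Let $G_k=\{q^{\kappa_k}\ge v_k-\varepsilon_k\}$. Let $\zeta_k(y)$ be the probability under $\kappa_k$ of visiting $Y\setminus G_k$ at some time $t\ge0$. Since $(v_k-q^{\kappa_k})(y_n)$ is a nonnegative supermartingale, the maximal inequality gives $\int\zeta_k\,d\mu\le\varepsilon_k$. Freeze $\kappa_k$ on $G_k$ by lemma 3.3, and pass to step $k+1$.

All later selectors agree with $\kappa_k$ on $G_k$. So there is a selector $\kappa$ equal to $\kappa_k$ on $G_k$ for every $k$, and $q^\kappa\ge q^{\kappa_k}-\zeta_k$. For $\mu$-almost all $y$ we have $\zeta_k(y)\to0$. Such a point lies in $G_k$ for all large $k$, and then $q^\kappa(y)\ge v_\Delta(y)-\varepsilon-\zeta_k(y)$. □

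**4. The proofs of theorems 2.1, 2.2 and 2.5.** Fix a probability measure $\mu$ and policies $\phi_1,\phi_2,\ldots\in S$. Write $P_i=P^{\phi_i}$ and $T_i=T^{\phi_i}$. Let $\lambda$ be a mixture, with positive weights, of all the measures $\mu P_{i_1}\cdots P_{i_k}$, $k\ge0$. Then $\mu\ll\lambda$ and $\lambda P_i\ll\lambda$.

Call a measurable set $X_0$ *full* if $\lambda(X_0)=1$ and $P_i1_{X_0}=1$ on $X_0$ for all $i$. The complement of any measurable null set $N_0$ contains a full set. To obtain one, delete all the null sets

$$N_{k+1}=N_k\cup\bigcup_i\{P_i1_{N_k}>0\}.$$

Thus countably many relations valid $\lambda$-a.e. may be assumed to hold everywhere on a full set $X_0$, on which $u$ and $\ell$ are measurable. We shrink $X_0$ in this way when necessary. The policies constructed below are taken equal to $\phi_1$ outside $X_0$.

Let $w_i\le2u$ be any measurable solutions of the equations $w_i=T_iw_i$. Consider the measurable functions $f$ such that, $\lambda$-a.e.,

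$$w_i\le f\le2u,\qquad T_if\le f\qquad\text{for all }i. \tag{4.1}$$

This class contains a version of $2u$ and is closed under countable infima. Hence it has a least element $V$ modulo $\lambda$-null sets.

A measurable map $\kappa:X\to\mathbb N$ defines the policy $\chi(x)=\phi_{\kappa(x)}(x)$ in $S$. Given $\delta$ and $\ell$, let $\sigma_n$ be the first time $t\ge n$ at which

$$\kappa(x_t)\ne\kappa(x_n)\qquad\text{or}\qquad w_{\kappa(x_t)}(x_t)<V(x_t)-\delta\ell(x_t).$$

The events $\{\sigma_n=\infty\}$ increase with $n$. Put $R_n=\sum_{t<n}r_t$. The following lemma does not involve $b$.

**LEMMA 4.1.** Let $\ell$ be finite, positive and excessive, and let $0<\delta\le1/2$. Then $\kappa$ can be chosen so that, for all $x$ in a full set with $V(x)>-\infty$,

(a) $\mathsf E^\chi_x[R_n+V(x_n)]\ge V(x)-2\delta\ell(x)$ for all $n$;

(b) $\mathsf E^\chi_x[\ell(x_{\sigma_n});\sigma_n<\infty]\to0$ as $n\to\infty$.

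**PROOF.** On the set $Y_0=\{x\in X_0:V(x)>-\infty\}$ define

$$c_i=V-T_iV,\qquad d_i=V-w_i,\qquad \beta_i=\ell/(\ell+c_i).$$

Then $0\le c_i\le d_i\le\infty$. Where $c_i<\infty$, the kernel $P_i$ is concentrated on $Y_0$ and $d_i=c_i+P_id_i$.

We apply section 3 to $Y=Y_0\cup\{*\}$, where $*$ is a new absorbing point, with $I(\cdot)=\mathbb N$. For $x\in Y_0$ let

$$\tilde Q_i(x,dy)=\frac{\ell(y)}{\ell(x)}\,p(dy|x,\phi_i(x))\quad\text{on }Y_0,$$

with the remaining mass placed at $*$. Put $Q_i(x,\cdot)=\beta_i(x)\tilde Q_i(x,\cdot)$.

Let $W$ consist of two kinds of sequences $(y_t,i_t)$: those with $y_t=*$ for all large $t$, and those for which $i_t$ is eventually constant and $d_{i_t}(y_t)\le\delta\ell(y_t)$ for all large $t$.

Let $q:Y\to[0,1]$ be measurable with $q(*)=1$, and put $e=1-q$. Where $c_i<\infty$ we have $Q_iq=\beta_i(1-P_i(\ell e)/\ell)$. At such points the inequality $q\ge Q_iq$ is therefore equivalent to

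$$\ell e\le c_i(1-e)+P_i(\ell e), \tag{4.2}$$

and equality corresponds to equality.

Let $\Delta$ be the set of constant selectors. We first show that

$$\delta\ell\,(1-q^i)\le d_i\quad\text{on }Y_0. \tag{4.3}$$

Put $Z=d_i/\ell$ on $Y_0$ and $Z(*)=0$, and for this argument put $Z=1$ after death. From a point with $d_i<\infty$, the expected next value of $Z$ under $Q_i$ is

$$1-\beta_i+\beta_iP_id_i/\ell=\beta_i(c_i+P_id_i)/\ell\le Z.$$

So $Z(y_n)$ is a nonnegative supermartingale. If $W$ fails, it reaches the level $\delta$. The maximal inequality gives (4.3).

Now take $e=1-v_\Delta$. Define $V'=V-\delta\ell e$ on $Y_0$ and $V'=-\infty$ elsewhere. By (4.3), $V'\ge w_i$. Where $c_i<\infty$, inequality (4.2) gives

$$T_iV'=V-c_i-\delta P_i(\ell e)\le V'.$$

At the other points of $X_0$ we have $T_iV'\le T_iV=-\infty$. Thus $V'$ satisfies (4.1). Since $V$ is minimal, $v_\Delta=1$ $\lambda$-a.e. on $Y_0$.

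We may suppose that $\lambda(Y_0)>0$. Apply lemma 3.4 to $\lambda$ conditioned on $Y_0$, and shrink $X_0$. We get a selector $\kappa$ with $q^\kappa\ge1-\delta$ on all of $Y$. Put $\kappa=1$ on $X\setminus Y_0$.

On $Y_0$ the function $c(x)=c_{\kappa(x)}(x)$ is finite, since otherwise $q^\kappa(x)=0$. So the policy $\chi$ does not leave $Y_0$. For $e=1-q^\kappa$, equality in (4.2) yields $\ell e\ge c/2+P^\chi(\ell e)$. Hence

$$\mathsf E^\chi_x\sum_tc(x_t)\le2\delta\ell(x).$$

Iterating the equality $V=c+T^\chi V$ now gives (a).

Let $\tilde{\mathsf P}$ refer to the chain with kernel $\tilde Q_\kappa$. The chain with kernel $Q_\kappa$ is obtained from it by killing, so $\tilde{\mathsf P}_y(W)\ge q^\kappa(y)\ge1/2$ for all $y$. By Lévy's law, $\tilde{\mathsf P}_x(W)=1$. Define $\sigma_n$ for this chain as before, counting only times preceding absorption at $*$. Then

$$\mathsf E^\chi_x[\ell(x_{\sigma_n});\sigma_n<\infty]=\ell(x)\,\tilde{\mathsf P}_x(\sigma_n<\infty)\to0 .\qquad\square$$

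**LEMMA 4.2.** Let $w_i=w^{\phi_i}$. For any $\ell\in L$ and $0<\delta\le1/2$ there is $\chi\in S$ with $w^\chi\ge V-3\delta\ell$ $\lambda$-a.e. In particular, $V\le s_\lambda$ $\lambda$-a.e.

**PROOF.** Assume first that $V\le\ell$ on $X_0$. Take $\kappa$ from lemma 4.1 and write $\sigma=\sigma_0$. For $y\in Y_0$ we claim that

$$V(y)\le\delta\ell(y)+\mathsf E^\chi_y\Big[\sum_{t<\sigma}r_t^++b\,1_{\{\sigma=\infty\}}+\ell(x_\sigma)1_{\{\sigma<\infty\}}\Big]. \tag{4.4}$$

If $\sigma=0$, this follows from $V\le\ell$. Otherwise $V(y)\le w_i(y)+\delta\ell(y)$, where $i=\kappa(y)$. By the strong Markov property and the bound $w_i\le\ell$, the number $w_i(y)$ does not exceed the expectation in (4.4) taken under $\phi_i$. The policies $\phi_i$ and $\chi$ agree before $\sigma$, so (4.4) follows.

Let $x\in Y_0$. Substitute $y=x_n$ in (4.4) and use (a), (b) and the inequality $\mathsf E^\chi_x\ell(x_n)\le\ell(x)$. We obtain

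$$V(x)-3\delta\ell(x)\le\mathsf E^\chi_x\Big[R_n+\sum_{t\ge n}r_t^+\Big]+\mathsf E^\chi_x[b;\sigma_n=\infty]+o(1).$$

The positive parts are integrable. By monotone convergence the right side tends to

$$\mathsf E^\chi_x\sum_tr_t+\mathsf E^\chi_x[b;B],\qquad B=\bigcup_n\{\sigma_n=\infty\}.$$

If $b\ge0$, this is at most $w^\chi(x)$. If $\inf\ell>0$, then (b) gives $\mathsf P^\chi_x(B)=1$, and the limit equals $w^\chi(x)$.

The case just treated includes $\ell=2u+1$. Letting $\delta\to0$ for this function, we get $V\le s_\lambda$ a.e. Hence $V\le\ell$ a.e. for every $\ell\in L$, and the additional assumption always holds on a full set. □

**THE PROOF OF THEOREM 2.1.** Choose the $\phi_i$ so that $\sup_iw^{\phi_i}=s_\mu$ $\mu$-a.e. Then $V\ge s_\mu$ $\mu$-a.e., and lemma 4.2 applies. □

**THE PROOF OF THEOREM 2.2.** Let $\psi\in S$ and $\nu=\mu P^\psi$. Choose the $\phi_i$ so that $\phi_1=\psi$ and $\sup_iw^{\phi_i}=s_\nu$ $\nu$-a.e. Since $\nu\ll\lambda$, relations (4.1) and lemma 4.2 give

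$$w^\psi=T^\psi w^\psi\le T^\psi s_\nu\le T^\psi V\le V\le s_\mu\qquad\mu\text{-a.e.}$$

Thus $w^\psi\le T^\psi s_{\mu P^\psi}\le s_\mu$ for every $\psi$. Take the essential supremum over $\psi$. □

**THE PROOF OF THEOREM 2.5.** We may assume that $0\le\rho\le1$ and $S_0\neq\emptyset$. Choose $\phi_i\in S_0$ so that $\sup_ig^{\phi_i}$ is the $\mu$-essential supremum of the functions $g^\psi$, $\psi\in S_0$. By bounded convergence, $g^{\phi_i}=P_ig^{\phi_i}$. Apply lemma 4.1 with $r=0$, $u=\ell=1$ and $w_i=g^{\phi_i}$. Here $0\le V\le1$.

Put $g=\liminf_Ng^\chi_N$. Starting at $y\in X_0$, the policies $\chi$ and $\phi_{\kappa(y)}$ agree before $\sigma_0$. Hence

$$g(y)\ge V(y)-\delta-\mathsf P^\chi_y(\sigma_0<\infty).$$

By Fatou's lemma and (a),

$$g(x)\ge\mathsf E^\chi_xg(x_n)\ge V(x)-3\delta-\mathsf P^\chi_x(\sigma_n<\infty).$$

The last probability tends to zero by (b). □

**5. The proof of theorem 2.6.** (i) The states are the points of the circle $\mathbb R/\mathbb Z$ and one further point $x^*$. Fix an irrational $\alpha$. On the circle, the action $n\in\mathbb N$ has reward $-2^{-n}$ and leads from $x$ to $x+\alpha$. At $x^*$ the reward is zero and the next state has the Lebesgue distribution $\mu$.

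The points $x+t\alpha$, $t\ge0$, are distinct. So for any $N$ some $\phi\in S$ takes the action $N+t$ at $x+t\alpha$. Thus $s=0$ on the circle and $Ts(x^*)=0$.

On the other hand, $\int2^{-\phi}d\mu>0$ for every $\phi\in S$. By the ergodic theorem, $w^\phi=-\infty$ $\mu$-a.e. Hence $s_\mu=-\infty$ and $s(x^*)=-\infty$.

(ii) A state $x$ is an infinite binary tree whose vertices carry labels from $[0,1]\cup\{\mathrm c,\mathrm g\}$. With the product topology, $X$ is compact and metrizable. Let $x^0,x^1$ be the two principal subtrees of $x$, and let $z$ be the tree all of whose labels are $\mathrm c$. The actions are 0 and 1. The transition depends on the label of the root:

- If it is $\mathrm c$, the action $a$ leads to $x^a$.
- If it is a number $t$, the next state is $x^0$ with probability $t$ and $x^1$ otherwise.
- If it is $\mathrm g$, the reward 1 is paid and the next state is $z$.

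All other rewards are zero, and $b=0$. Condition 1.1 holds with $u=1_{X\setminus\{z\}}$. Let $\phi_a\equiv a$ and $w_a=w^{\phi_a}$.

The transitions have finite supports, so $w=w^\phi$ is defined for every map $\phi:X\to\{0,1\}$. Suppose that $w\ge\max(w_0,w_1)-\varepsilon$ for some $\varepsilon<1$. Put

$$f_a(t)=\inf\{w(x):w_a(x)=t\},\qquad0\le t\le1 .$$

Any two trees can be joined under a root with a numerical label. Hence $f_a$ is convex. Joining a tree with root $\mathrm g$ to $z$ shows that $f_a(t)\le t$. Also $f_a(t)\ge t-\varepsilon$. Being continuous on $(0,1)$, the function $f_a$ takes all values in $(0,1-\varepsilon)$.

Choose $0<\theta_0<\theta_1<\ldots<1-\varepsilon$ and let $a(k)=k\bmod2$. Find numbers $t_k$ and states $y_k$ such that

$$f_{a(k)}(t_k)=\theta_k,\qquad w_{a(k)}(y_k)=t_k,\qquad w(y_k)<\theta_{k+1}.$$

Define trees $\xi_0,\xi_1,\ldots$ with root label $\mathrm c$ by requiring that from $\xi_k$ the action $a(k)$ lead to $y_k$ and the other action lead to $\xi_{k+1}$.

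From $\xi_k$, the policy $\phi_{a(k+1)}$ reaches $y_{k+1}$ in two steps. So $w_{a(k+1)}(\xi_k)=t_{k+1}$, and therefore

$$w(\xi_k)\ge\theta_{k+1}>w(y_k).$$

Consequently $\phi$ leads from $\xi_k$ to $\xi_{k+1}$ for every $k$. But then $w(\xi_0)=0$, which contradicts the last inequality. □

**6. Positive dynamic programming.** Here we prove theorem 2.7. In this case $v=\lim_nT^n0$ is measurable and excessive, and $v=Tv\le u$ (see [2, 9]). Put $c(x,a)=v(x)-T^av(x)\ge0$ and $c_t=c(x_t,a_t)$. For any policy $\pi$, telescoping gives the decomposition of the loss familiar from [4]:

$$v(x)-w^\pi(x)=\mathsf E^\pi_x\sum_tc_t+\lim_n\mathsf E^\pi_xv(x_n). \tag{6.1}$$

It also holds conditionally on the past. Hence a policy which is persistently $\ell$-optimal at $x$ satisfies, for each stopping time $\tau$,

$$\mathsf E^\pi_x\sum_{t\ge\tau}c_t\le\mathsf E^\pi_x[\ell(x_\tau);\tau<\infty]. \tag{6.2}$$

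Let $h=v+\ell$ and $\alpha=\gamma-1>1$. For $j\ge1$ let $X_j=\{2^{j-1}\le h/\ell<2^j\}$, and let $\tau_j$ be the hitting time of $X_j$. Define $k=2^jj^{-\alpha}$ on $X_j$.

We apply section 4 to the model $M'$ with rewards $r-kc$. Choose the $\phi_i$ so that they use all allowed actions and $c(x,\phi_1(x))=0$ for all $x$. Let $w_i$ be the reward of $\phi_i$ in $M'$. Then $w_1\ge0$, and $v$ satisfies (4.1) for $M'$. Thus on a full set the function $D=v-V$ satisfies

$$0\le D\le v,\qquad D\le(1+k)\,c(\cdot,a)+P^aD\quad\text{for all allowed }a. \tag{6.3}$$

We show that $D=0$ there. Let $x\in X_j$, and iterate (6.3) along a policy which is persistently $\ell$-optimal at $x$. By (6.2) with $\tau=\tau_i$, the expected sum of the $c_t$ over the visits to $X_i$ is at most $\min(\ell(x),2^{1-i}h(x))$. Using also (6.1) and $\ell(x)\le2^{1-j}h(x)$, we get

$$D(x)\le\eta_jh(x),\qquad\eta_j=2^{1-j}+2\sum_i2^{\min(i-j,0)}\,i^{-\alpha}.$$

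Since $\alpha>1$, we have $\eta_j\to0$.

Now let $x$ be any point of the full set, and let $w^\pi(x)\ge v(x)-\eta$. Iterate (6.3) along $\pi$ up to the hitting time of $\bigcup_{j\ge J}X_j$. In view of (6.1),

$$D(x)\le(1+2^J)\eta+h(x)\sup_{j\ge J}\eta_j .$$

Letting $\eta\to0$ and then $J\to\infty$ gives $D(x)=0$.

Let $0<\varepsilon\le1/2$. Lemma 4.2, applied to $M'$ and the function $h$, gives $\phi\in S$ whose reward in $M'$ is at least $v-\varepsilon h$ on a full set. On this set, in terms of the original model,

$$v-w^\phi\le\varepsilon h,\qquad\mathsf E^\phi_x\sum_tk(x_t)c_t\le\varepsilon h(x). \tag{6.4}$$

Apply the second inequality at time $\tau_i$, where $h\le2^i\ell$. It shows that the expected sum of the $c_t$ over the visits to $X_i$ is at most $\varepsilon i^\alpha\min(\ell(x),2^{-i}h(x))$. For $x\in X_j$ we conclude that

$$\mathsf E^\phi_x\sum_tc_t\le\varepsilon\ell(x)\sum_ii^\alpha\,2^{\min(j-i,0)}\le C\varepsilon j^\gamma\ell(x),$$

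where $C$ depends only on $\gamma$.

Let $m=\lim_n\mathsf E^\phi_xv(x_n)$. Since $\mathsf E^\phi_xw^\phi(x_n)\to0$, the first inequality in (6.4) gives $m\le\varepsilon(m+\ell(x))$. So $m\le2\varepsilon\ell(x)$. As $j\le1+\log_2(1+v(x)/\ell(x))$ and $\varepsilon$ is arbitrary, the first assertion of the theorem follows from (6.1).

For the second assertion, take the states $j=0,1,2,\ldots$ and an absorbing state $z$ without rewards. At 0 the reward is 1 and the next state is $z$. At $j\ge1$ there are two actions:

- *Passing* pays nothing. It leads to $j+1$ with probability $1/3$ and to $j-1$ with probability $2/3$.
- *Trying* pays $2^j/(j+1)-1\ge0$. It leads to $z$ with probability $1/(j+1)$, and otherwise the state moves as after passing.

Let $f(j)=2^j$ and $f(z)=0$. Then $f-T^af$ equals 0 for passing and 1 for trying. So (6.1) holds with $f$ in place of $v$, the sum being the number of tries. In particular $v\le f$.

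Let $\pi_N$ try exactly when the current state is at least $N$ and exceeds all earlier states. From $j$, a state $i\ge j$ is reached with probability at most $2^{j-i}$. So after any history ending at $j$, the expected number of further tries is at most

$$\sum_{i\ge\max(j,N)}2^{j-i}\le2 .$$

Moreover, the conditional expectation of $f(x_n)$ tends to zero. Indeed, up to the factor $2^j$, it is the survival probability of the same process with the step probabilities $1/3$ and $2/3$ interchanged. That walk either hits 0 or makes a try at every sufficiently large state, and $\sum1/(i+1)=\infty$. Letting $N\to\infty$ we see that $v=f$. We also see that $\pi_1$ is persistently $\ell$-optimal at every state, with $\ell=2$.

Let $\mu$ charge all states. Suppose that a stationary $\phi$ satisfies $v(j)-w^\phi(j)\le Kj^\gamma$ for all $j\ge1$, where $0\le\gamma<1$. Let $B$ be the set of states where $\phi$ tries.

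Starting at $2n$, the expected number of tries is at most $K(2n)^\gamma$. So the probability of entering $z$ before reaching $n$ is at most $K(2n)^\gamma/n$, which is less than $1/2$ for large $n$. If $n$ is reached, a try has been made at each point of $B\cap(n,2n]$. Thus this set has at most $2K(2n)^\gamma$ points for large $n$. Summing over dyadic intervals gives $\sum_{i\in B}1/(i+1)<\infty$.

From $j$, the expected number of visits to $i$ is at most $3\min(1,2^{j-i})$. Therefore

$$w^\phi(j)\le1+3\sum_{i\in B}\frac{\min(2^i,2^j)}{i+1}=o(2^j),$$

which contradicts $w^\phi(j)\ge2^j-Kj^\gamma$. □
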